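# Finite Termination of the SRHSS Iteration Method for Tikhonov Regularization and Szegő's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**—The special regularized Hermitian and skew-Hermitian splitting (SRHSS) method is designed so that half of the eigenvalues of its iteration matrix vanish. We ask whether the regularization matrix can annihilate the other half while both inner systems stay well conditioned. All terminating choices are shown to come from two-coloured Cholesky factorizations. We then consider matrices of norm at most one whose singular values have a limiting distribution that is not a point mass. For all sufficiently large matrix sizes, depending on the regularization parameter $\mu$, termination with inner condition numbers bounded independently of $\mu$ and the size is possible if and only if this distribution satisfies Szegő's logarithmic integrability condition. In that case $2+\ln(1/\mu)$ steps suffice. If zero lies in the support of the distribution, this order is optimal, and regularization matrices commuting with $A^TA$ need order $\mu^{-2}$ steps to halve the error. Bounds for individual matrices are also proved. The results concern exact arithmetic, and the general construction uses the singular value decomposition.

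**Index Terms**—SRHSS iteration, Tikhonov regularization, finite termination, Cholesky factorization, Szegő condition, image restoration.

## I. Introduction

Image restoration and integral equations of the first kind lead to ill-conditioned systems

$$Af=g,\qquad A\in\mathbb R^{n\times n},\tag{1}$$

with noisy data $g$. Tikhonov regularization minimizes $\|Af-g\|^2+\mu^2\|f\|^2$, where $\|\cdot\|$ is the Euclidean norm. We assume throughout that $\|A\|\le1$ and $0<\mu<1$. The minimizer solves

$$Nf=A^Tg,\qquad N=A^TA+\mu^2I,\tag{2}$$

or equivalently

$$\begin{pmatrix}I&A\\-A^T&\mu^2I\end{pmatrix}\begin{pmatrix}e\\f\end{pmatrix}=\begin{pmatrix}g\\0\end{pmatrix}.\tag{3}$$

Bai, Golub and Ng [2] introduced the Hermitian and skew-Hermitian splitting (HSS) method, and Lv et al. [10] specialized it to (3). Bai and Benzi [1] added a regularization matrix to the HSS splitting. Cui, Peng, Lu and Huang [5] combined these ideas in the SRHSS method, which depends on a shift $\alpha$ and a positive definite matrix $Q$. Later, Beik, Benzi and Najafi-Kalyani [3] accelerated two-step iterations for (3) by residual minimization. For the related Peaceman–Rachford method [12], Briceño-Arias and Roldán [4] recently obtained tight worst-case contraction factors on classes of smooth, strongly convex functions.

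The convergence analysis in [5] treats $Q=sI$ and $Q=sI+A^TA$, both of which commute with $A^TA$. At the optimal parameter limits the spectral radius vanishes, but one of the two inner matrices becomes $N$ itself. This raises a question that we have not found in the literature: *can some $Q$ make the spectral radius zero while both inner matrices remain well conditioned?*

The answer depends on the geometric mean of the eigenvalues of $N$. For sequences of matrices whose limiting singular value distribution is not a point mass, Theorem 3.7 gives a necessary and sufficient condition. It holds for finitely supported nonnegative blurs under periodic or zero boundary conditions. When the symbol of such a blur has a zero and the image is large enough, a noncommuting $Q$ reduces the number of steps from order $\mu^{-2}$ to order $\ln(1/\mu)$, with bounded inner condition numbers.

Several earlier ideas are related. Alternating direction methods with commuting parts terminate when the shifts run through the eigenvalues [12], whereas our iteration is stationary. Optimal Schwarz methods terminate [11] and are connected with block LU factorization [6]; Theorem 3.1 is an analogue of that connection, together with a converse. Adjusting pivots by plane rotations is the idea behind the geometric mean decomposition [8]. Geometric means also appear in Szegő's theory of Toeplitz determinants [7] and in Kaporin's analysis of conjugate gradients [9]. The main task here is to keep two complementary parts of a Cholesky factor well conditioned although the whole factor is not.

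Section II recalls the SRHSS method. Section III contains the results and proofs. Examples are given in Section IV, and Section V concludes the paper.

## II. Brief description of the SRHSS method

Write (3) as $\mathcal K\mathbf x=\mathbf b$. Put $H_1=\operatorname{diag}(I,\mu^2I+Q)$, $H_2=\operatorname{diag}(I,Q)$ and $S_i=\mathcal K-H_i$. The method of [5] is

$$\begin{cases}(\alpha I+H_1)\mathbf x^{(k+1/2)}=(\alpha I-S_1)\mathbf x^{(k)}+\mathbf b,\\ (I+S_2)\mathbf x^{(k+1)}=(I-H_2)\mathbf x^{(k+1/2)}+\mathbf b,\end{cases}$$

started with $e^{(0)}=g-Af^{(0)}$. Its inner matrices are

$$R=(\alpha+\mu^2)I+Q,\qquad F=(1+\mu^2)I+A^TA-Q.$$

We call $(\alpha,Q)$ *admissible* if $\alpha>0$ and both $Q$ and $F$ are symmetric positive definite. These are the hypotheses of [5, Theorem 3.1].

Let $c=1+\alpha+\mu^2$, so that $R+F=N+cI$. Since $e^{(k)}=g-Af^{(k)}$ for every $k$, the iteration reduces to

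$$Rf^{(k+1/2)}=(cI-F)f^{(k)}+A^Tg,\qquad Ff^{(k+1)}=(cI-R)f^{(k+1/2)}+A^Tg.$$

Each step multiplies the error in the solution of (2) by

$$G=I-cF^{-1}R^{-1}N=F^{-1}\Psi F,\tag{4}$$

where

$$\Psi=UV,\qquad U=cR^{-1}-I,\qquad V=cF^{-1}-I.$$

The method *terminates in $k$ steps* if $\Psi^k=0$.

For any $N\succ0$ and $c>0$, a *splitting* will mean a pair $R,F\succ0$ with $R+F=N+cI$. Multiplying $N,c,R,F$ by one positive number does not change $\Psi$. Let $\nu_1\ge\dots\ge\nu_n$ be the eigenvalues of $N$, and put

$$\kappa=\frac{\nu_1}{\nu_n},\qquad \bar\kappa=\frac{\nu_1}{(\det N)^{1/n}},\qquad \kappa_1=\|R\|\|R^{-1}\|,\qquad \kappa_2=\|F\|\|F^{-1}\|.$$

## III. Terminating SRHSS methods and their analysis

We first describe all terminating splittings. Cholesky elimination in an orthonormal basis $x_1,\dots,x_n$ is given by

$$N_1=N,\qquad p_j=x_j^TN_jx_j,\qquad \ell_j=N_jx_j/\sqrt{p_j},\qquad N_{j+1}=N_j-\ell_j\ell_j^T.$$

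Colour each index red or blue. The $j$th column of $Y_R$ is $\ell_j$ if $j$ is red and $\sqrt c\,x_j$ if $j$ is blue. Define $Y_F$ with the colours exchanged, and set

$$R=Y_RY_R^T,\qquad F=Y_FY_F^T.\tag{5}$$

**Theorem 3.1:** The splittings of $N$ with nilpotent $\Psi$ are exactly the pairs (5).

*Proof.* In the chosen basis, both factors are lower triangular with positive diagonal. Also $\sum\ell_j\ell_j^T=N$. Hence (5) is a splitting.

Consider any splitting with $Fx=cx$ for a unit vector $x$. Then $Rx=Nx$. With $\ell=Nx/\sqrt{x^TNx}$, the matrices $R'=R-\ell\ell^T$ and $N'=N-\ell\ell^T$ are therefore the Schur complements of $R$ and $N$ on $x^\perp$. Thus $R'$ and $F'=F-cxx^T$ form a splitting of $N'$ on $x^\perp$. We have $V=0\oplus V'$, and the compression of $R^{-1}$ to $x^\perp$ is $(R')^{-1}$. Consequently

$$\Psi=\begin{pmatrix}0&*\\0&\Psi'\end{pmatrix},$$

so $\Psi$ is nilpotent if and only if $\Psi'$ is. Exchanging $R$ and $F$ transposes $\Psi$, so the same reduction applies when $Rx=cx$.

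For a pair (5), the reduction applies with $x=x_1$ and leaves a pair of the same form. Conversely, if $UV$ is nilpotent, then $U$ or $V$ is singular, and the reduction applies with some $x$. Induction on $n$ proves both directions. ∎

The next theorem gives the necessary conditions against which the construction will be measured.

**Theorem 3.2:** Let $(\alpha,Q)$ be admissible, with spectral radius $\rho=\rho(\Psi)<1$.

(i) We have $\kappa_1\kappa_2\ge\dfrac{1-\rho}{1+\rho}\,\bar\kappa$.

(ii) If $\|G^k\|\le\frac12$, then $k\ge\dfrac{\ln(1+\kappa/2)}{\ln(1+2\kappa_1\kappa_2)}$.

(iii) If $\|G^k\|\le\frac12$ and $Q$ commutes with $A^TA$, then $k\ge\dfrac{\kappa}{4\kappa_1\kappa_2}$.

*Proof.* Put $a=\|R\|$ and $b=\|F\|$. Since $\nu_1\le a+b-c$, we have $c\nu_1\le ab-(a-c)(b-c)$.

If $(a-c)(b-c)<0$, assume by symmetry that $a<c<b$. Then $U\succeq(c/a-1)I\succ0$, and $V$ has the negative eigenvalue $c/b-1$. The matrix $U^{1/2}VU^{1/2}$, which is similar to $\Psi$, therefore has an eigenvalue at most $(c/a-1)(c/b-1)$. Hence $-(a-c)(b-c)\le\rho ab$. In every case $c\nu_1\le(1+\rho)ab$, that is,

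$$c\nu_1\|R^{-1}\|\|F^{-1}\|\le(1+\rho)\kappa_1\kappa_2.\tag{6}$$

By (4),

$$(1-\rho)^n\le|\det(I-G)|\le\big(c\|R^{-1}\|\|F^{-1}\|\big)^n\det N,$$

and (i) follows.

Let $v$ be a unit eigenvector of $N$ for $\nu_n$. From (4) and (6), $\|G\|\le1+2\kappa_1\kappa_2$ and $\|(I-G)v\|\le2\kappa_1\kappa_2/\kappa$. If $\|G^k\|\le\frac12$, then

$$\frac12\le\|(I-G^k)v\|\le\frac{2\kappa_1\kappa_2}{\kappa}\sum_{j<k}\|G^j\|.\tag{7}$$

Summing the geometric series gives (ii). In (iii), $G$ is symmetric, so $\|G\|<1$ and the sum is at most $k$. ∎

To bound $\|R^{-1}\|=\|Y_R^{-1}\|^2$ and $\|F^{-1}\|=\|Y_F^{-1}\|^2$, we follow forward substitution. Step $j$ subtracts from the right-hand side the multiple of column $j$ that removes its $x_j$-component. We call what is left the *remainder*.

One calculation will be used repeatedly. Let $v,w$ be orthonormal eigenvectors of the current Schur complement, with eigenvalues $\varepsilon,a$. Let

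$$x=rv+sw,\qquad u=sv-rw,\qquad r^2+s^2=1.$$

Eliminating $x$ gives the pivot $p=r^2\varepsilon+s^2a$. It makes $u$ an eigenvector with eigenvalue $\varepsilon a/p$, and changes nothing on $\{v,w\}^\perp$. Since $\ell$ is parallel to $r\varepsilon v+saw$, the remainder of $\eta v+\zeta w$ is

$$\frac{sa\eta-r\varepsilon\zeta}{p}\,u\ \text{ for the column }\ell,\qquad (s\eta-r\zeta)\,u\ \text{ for the column }\sqrt c\,x.\tag{8}$$

The following lemma spends two large eigenvalues to raise a small one, without amplifying its eigenvector in either substitution.

**Lemma 3.3:** Let $c=1$, $0\prec N\preceq I$ and $0<q\le\beta<1$. Let $v,w_1,w_2$ be orthonormal eigenvectors with eigenvalues $\varepsilon,a,b$, where $a\ge b\ge\beta$. Their span has an orthonormal basis $x_1,x_2,v'$ such that eliminating $x_1$ (red) and then $x_2$ (blue) has these effects:

(a) $v'$ becomes an eigenvector with eigenvalue $\varepsilon'$, where $1/\varepsilon'\le q^2/\varepsilon+(1-q^2)/\beta$;

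(b) both pivots are at least $p_0$;

(c) for each of $Y_R$ and $Y_F$, the remainder of $v$ has the form $\tau v'$ with $|\tau|\le\tau_0$.

One can always take $(p_0,\tau_0)=(q^2,1)$. If $a-b\ge\delta>0$ and $q\le\beta\delta^2/12$, one can instead take $(p_0,\tau_0)=(q^4,\frac12)$.

*Proof.* Both constructions will have $v^Tv'=q$. Since $1/\varepsilon'=v'^TN^{-1}v'$, this gives (a).

For the first, apply the preceding calculation with $s=\sqrt q$ to $(v,w_1)$, and then to $(u,w_2)$. The pivots satisfy $p_1\ge qa\ge q^2$ and $p_2\ge qb\ge q^2$. By (8), the two values of $\tau$ are $qa/p_1$ and $qb/p_2$, which lie in $(0,1]$.

For the second, put

$$w=\frac{w_1+w_2}{\sqrt2},\quad \bar w=\frac{w_1-w_2}{\sqrt2},\quad \bar a=\frac{a+b}2,\quad d=\frac{a-b}2,\quad r=\sqrt{1-q^2}.$$

With $\vartheta=\arctan\big(q(\bar a-\varepsilon)/d\big)$, define

$$v'=qv-r\bar w,\qquad u=rv+q\bar w,$$
$$x_1=\cos\vartheta\,u-\sin\vartheta\,w,\qquad x_2=\sin\vartheta\,u+\cos\vartheta\,w.$$

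We have $u^TNv'=-rq(\bar a-\varepsilon)$ and $w^TNv'=-rd$. Hence $x_1^TNv'=0$, so $\ell_1\perp v'$. Also $|\sin\vartheta|\le2q/\delta$. Using $N\preceq I$, we obtain

$$p_1\le r^2\varepsilon+q^2+\frac{4q^2}{\delta^2}\le\frac5{\delta^2}(q^2+r^2\varepsilon),\qquad p_1p_2=\frac{\varepsilon ab}{\varepsilon'}\ge\beta^2(q^2+r^2\varepsilon).$$

Both pivots are at most one, so both are at least $q^4$. Moreover $p_2\ge\beta^2\delta^2/5$.

The columns $\ell_1,x_2$ of $Y_R$ are orthogonal to $v'$, so there $\tau=q$. For the columns $x_1,\ell_2$ of $Y_F$,

$$\tau=q-\frac{r\sin\vartheta}{\sqrt{p_2}}\,\ell_2^Tv'.$$

Since $\ell_2\ell_2^T\preceq I$, this gives $|\tau|\le q+2\sqrt5\,q/(\beta\delta^2)\le\frac12$. ∎

**Lemma 3.4:** Let $\alpha=\mu^2$, $\hat N=N/c$ and $0<q\le\beta<1$. Suppose that at least $\lfloor\ln\det\hat N/\ln q^2\rfloor$ disjoint pairs can be formed from the eigenvalues of $\hat N$ in $[\beta,1]$, counted with multiplicity. Put $m=\lfloor\ln(\nu_n/c)/\ln q^2\rfloor$. Then some admissible $(\alpha,Q)$ terminates in $2m+1$ steps and has

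$$\kappa_1,\kappa_2\le200(m+1)^2q^{-4}.$$

If the members of each pair differ by at least $\delta>0$ and $q\le\beta\delta^2/12$, this bound can be replaced by $800q^{-8}$.

*Proof.* We construct a splitting $\hat R+\hat F=\hat N+I$. For each eigenvalue $\varepsilon<\beta$ of $\hat N$, reserve $m_\varepsilon=\lfloor\ln\varepsilon/\ln q^2\rfloor\le m$ pairs. The hypothesis provides enough pairs.

Starting from the corresponding eigenvector $v_1$, apply Lemma 3.3 once for each reserved pair. The output $v_{i+1}$ of stage $i$ is the input of stage $i+1$. By (a), the eigenvalue $\varepsilon_*$ of the last vector satisfies

$$1/\varepsilon_*\le q^{2m_\varepsilon}/\varepsilon+1/\beta\le2q^{-2}.$$

Eliminate that vector and colour it red. Treat every unused eigenvector as a chain with no stages. The chains span mutually orthogonal invariant subspaces of $\hat N$, each of dimension at most $2m+1$. Theorem 3.1, applied on each subspace, gives $\Psi^{2m+1}=0$.

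Let $Y$ be either triangular factor on one chain. Its two columns at stage $i$, together with $v_{i+1}$, form the $3\times3$ matrix $T=I+(\ell-x)x^T$ in the basis of that stage. Here $x$ is one of the two eliminated vectors, $\|\ell\|\le1$, and $x^T\ell=\sqrt p\ge\sqrt{p_0}$. Thus

$$\|T^{-1}\|=\|I-(\ell-x)x^T/\sqrt p\|\le1+\sqrt{2/p_0}\le B:=\sqrt{6/p_0}.$$

Write a right-hand side as $y=\eta_1v_1+\sum_iy_i$, where $y_i$ lies in the plane of the $i$th pair. Let $\eta_i$ be the coefficient of $v_i$ in the remainder entering stage $i$. By (c),

$$|\eta_{i+1}|\le\tau_0|\eta_i|+B\|y_i\|.$$

Young's convolution inequality gives $\sum\eta_i^2\le H^2B^2\|y\|^2$, where $H=\sum_{i=0}^m\tau_0^i$.

The two entries of $Y^{-1}y$ found at stage $i$ have squared norm at most $B^2(\eta_i^2+\|y_i\|^2)$. The square of the last entry is at most $2q^{-2}\le B^2$ times the square of the last $\eta_i$. Therefore

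$$\|Y^{-1}\|^2\le B^2(H^2B^2+1)\le\Gamma:=50H^2/p_0^2.$$

It follows that the spectra of $\hat R$ and $\hat F$ lie in $[1/\Gamma,2]$.

If $2\mu^2\Gamma\le1$, then $Q=c\hat R-2\mu^2I$ is positive definite and has inner matrices $c\hat R$ and $c\hat F$. Otherwise $\kappa\le2/\mu^2<4\Gamma$, and we take $Q=I$, which gives $R=cI$, $F=N$ and $\Psi=0$. In both cases $\kappa_1,\kappa_2\le4\Gamma$. The two choices in Lemma 3.3 give $H=m+1$ and $H\le2$, respectively. ∎

We can now state a bound that holds for every matrix of norm one.

**Theorem 3.5:** Let $\|A\|=1$, $t\ge2\bar\kappa$ and $k=1+\dfrac{\ln(2\kappa)}{2\ln t}$. Some admissible pair terminates in at most $k$ steps and has $\kappa_1,\kappa_2\le200k^2t^8$.

*Proof.* With $\alpha=\mu^2$ we have $c\le2\nu_1$. Hence $\det\hat N\ge t^{-n}$ and $\nu_n/c\ge1/(2\kappa)$. Take $\beta=q=t^{-2}$. Fewer than $n/2$ eigenvalues of $\hat N$ lie below $\beta$, so at least $\lfloor n/4\rfloor$ pairs are available. Also $\ln\det\hat N/\ln q^2\le n/4$. Lemma 3.4 applies, with $2m+1\le k$. ∎

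Suppose that both inner condition numbers are capped by $K$. By Theorem 3.2(i), termination is impossible if $K<\sqrt{\bar\kappa}$. On the other hand, if

$$K\ge\max\{(2\bar\kappa)^{16},\ 200^2(1+\ln(2\kappa))^4\},$$

take $t=K^{1/16}$. Theorems 3.5 and 3.2(ii) then show that the least number of steps is $\Theta(1+\ln\kappa/\ln K)$, with absolute constants.

For bounded $\bar\kappa$, Theorem 3.5 gives inner condition numbers $O(\ln^2(2\kappa))$. This order cannot be lowered in general, however many steps are allowed.

**Theorem 3.6:** Let $n\ge2$, and let $A$ have singular values $1,\dots,1,0$. Every terminating admissible pair satisfies

$$\sqrt{\kappa_1\kappa_2}\ge\tfrac1{20}\ln^2\kappa.$$

If $n\ge\log_2\kappa$, the infimum of $\max(\kappa_1,\kappa_2)$ over these pairs is $\Theta(\ln^2\kappa)$.

*Proof.* Scale the splitting so that $\nu_1=1$, and represent it by (5). By (6),

$$\sqrt{\kappa_1\kappa_2}\ge\sqrt c\,\|Y_R^{-1}\|\|Y_F^{-1}\|.\tag{9}$$

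On $\operatorname{span}(x_j,\dots,x_n)$, the matrix $N_j$ is the identity apart from one eigenvalue $\varepsilon_j\le1$, with unit eigenvector $v_j$. Indeed, this holds for $j=1$ with $\varepsilon_1=1/\kappa$. For $j<n$, write $x_j=rv_j+sw_j$ with a unit vector $w_j\perp v_j$ in that span. The calculation preceding (8) gives $v_{j+1}=sv_j-rw_j$ and $\varepsilon_{j+1}=\varepsilon_j/p$, where $p=p_j\in[\varepsilon_j,1]$. Moreover

$$r^2(1-\varepsilon_j)=1-p,\qquad s^2(1-\varepsilon_j)=p(1-\varepsilon_{j+1}),\qquad \frac{1-p}{\sqrt p}\ge\ln\frac1p.\tag{10}$$

Put $\varepsilon_{n+1}=1$, so that $p_j=\varepsilon_j/\varepsilon_{j+1}$ also for $j=n$.

*Steps from $j$ onward.* Let $\phi_j=\sqrt c\,\|Y_R^{-1}v_j\|\|Y_F^{-1}v_j\|$. If $j<n$ is red, (8) gives

$$\|Y_R^{-1}v_j\|^2=\frac{r^2}p+\frac{s^2}{p^2}\|Y_R^{-1}v_{j+1}\|^2,\qquad \|Y_F^{-1}v_j\|^2=\frac{r^2}c+s^2\|Y_F^{-1}v_{j+1}\|^2.$$

For blue $j$, exchange $R$ and $F$. In either case the Cauchy–Schwarz inequality yields $\phi_j\ge r^2/\sqrt p+(s^2/p)\phi_{j+1}$. Multiply by $1-\varepsilon_j$, use (10), and telescope, ending with $\phi_n=\varepsilon_n^{-1/2}$. This gives

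$$(1-\varepsilon_j)\phi_j\ge\ln(1/\varepsilon_j).\tag{11}$$

*Steps before $j$.* After $j-1$ substitution steps, a vector $y\in\operatorname{span}(v_1,w_1,\dots,w_{j-1})$ has remainder $\eta(y)v_j$. Let $\omega_j^R$ and $\omega_j^F$ be the squared norms of the functional $\eta$ for the two factors. For each factor,

$$\|Y^{-1}\|\ge\sqrt{\omega_j}\,\|Y^{-1}v_j\|.\tag{12}$$

We have $\omega_1^R=\omega_1^F=1$. At a red step, (8) gives

$$\omega_{j+1}^R=(s^2\omega_j^R+r^2\varepsilon_j^2)/p^2,\qquad \omega_{j+1}^F=s^2\omega_j^F+r^2.$$

Equivalently, $\omega_{j+1}^R-\varepsilon_{j+1}=s^2(\omega_j^R-\varepsilon_j)/p^2$ and $\omega_{j+1}^F-1=s^2(\omega_j^F-1)$.

As long as $\varepsilon_j<1$, put $z_j=(\omega_j-\varepsilon_j)/(1-\varepsilon_j)-\frac12$ for each factor. Then $z_1=\frac12$, and (10) turns the recurrences into

$$z_{j+1}^R=\frac{z_j^R}p+\frac{1-p}{2p},\qquad z_{j+1}^F=pz_j^F+\frac{1-p}2.$$

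By Cauchy–Schwarz, $\sqrt{z_j^Rz_j^F}$ increases by at least $(1-p)/(2\sqrt p)$ at a step of either colour. Therefore

$$\sqrt{\omega_j^R\omega_j^F}\ge(1-\varepsilon_j)\sqrt{z_j^Rz_j^F}\ge\tfrac12(1-\varepsilon_j)\ln(\kappa\varepsilon_j).$$

Together with (9), (11) and (12), this proves

$$\sqrt{\kappa_1\kappa_2}\ge\tfrac12\ln(\kappa\varepsilon_j)\ln(1/\varepsilon_j).$$

If some $\varepsilon_j$ lies in $[\kappa^{-2/3},\kappa^{-1/3}]$, the right side is at least $\frac19\ln^2\kappa$. Otherwise some $p_j<\kappa^{-1/3}$. The two triangular factors have $j$th diagonal entries $\sqrt{p_j}$ and $\sqrt c$, so (9) gives $\sqrt{\kappa_1\kappa_2}\ge\kappa^{1/6}\ge\frac1{20}\ln^2\kappa$.

Finally, $\kappa=1+\mu^{-2}>2$, and $\bar\kappa=\kappa^{1/n}\le2$ when $n\ge\log_2\kappa$. Theorem 3.5 with $t=4$ gives the matching upper bound. ∎

The logarithmic loss disappears when the singular values are spread out. This leads to the main result.

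**Theorem 3.7:** Let $A_n\in\mathbb R^{n\times n}$ satisfy $\|A_n\|\le1$, where $n$ runs through an unbounded set. Suppose that the empirical distributions of their singular values converge weakly to a probability measure $\lambda$ that is not a point mass. The following are equivalent.

(i) Szegő's condition $\displaystyle\int\ln\sigma\,d\lambda(\sigma)>-\infty$ holds.

(ii) There are $K<\infty$ and $\rho_0<1$ such that, for every $\mu\in(0,1)$ and all $n\ge n_0(\mu)$, some admissible pair has $\kappa_1,\kappa_2\le K$ and $\rho(\Psi)\le\rho_0$.

(iii) There is $K<\infty$ such that, for every $\mu\in(0,1)$ and all $n\ge n_0(\mu)$, some admissible pair has $\kappa_1,\kappa_2\le K$ and terminates in at most $2+\ln(1/\mu)$ steps.

*Proof.* For fixed $\mu$, weak convergence gives

$$\frac1n\ln\det N\longrightarrow\int\ln(\sigma^2+\mu^2)\,d\lambda(\sigma).\tag{13}$$

Clearly (iii) implies (ii). Assume (ii). The support of $\lambda$ contains some $\sigma_*>0$, so $\liminf\nu_1\ge\sigma_*^2$. By Theorem 3.2(i), the limit in (13) is bounded below independently of $\mu$. Letting $\mu\downarrow0$ proves (i) by monotone convergence.

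Assume (i). Then $\lambda$ has no atom at zero, so its support contains two distinct positive points. Choose open neighbourhoods of these points and numbers $\beta,\delta,\theta\in(0,1)$ such that:

- each neighbourhood has measure greater than $\theta$;
- $\sigma^2\ge3\beta$ on both;
- squares of points from different neighbourhoods differ by at least $3\delta$.

Take $\alpha=\mu^2$, so that $c<3$. For large $n$, the matrix $\hat N$ has at least $\theta n$ disjoint pairs of eigenvalues in $[\beta,1]$, each with gap at least $\delta$. Put

$$\Lambda=\ln3-2\int\ln\sigma\,d\lambda,\qquad q=\min\Big\{\frac{\beta\delta^2}{12},\ \exp\Big(-\frac{\Lambda}{2\theta}\Big)\Big\}.$$

By (13), $-\ln\det\hat N\le\Lambda n$ for large $n$, and hence $\ln\det\hat N/\ln q^2\le\theta n$. Lemma 3.4 applies with $K=800q^{-8}$, which depends only on $\lambda$. Since $q\le1/12$ and $\nu_n/c\ge\mu^2/3$,

$$2m+1\le1+\frac{2\ln(3/\mu^2)}{\ln144}\le2+\ln(1/\mu).$$

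This proves (iii). ∎

**Remark 3.8:** If zero lies in the support of $\lambda$, then $\liminf_n\kappa\ge\sigma_*^2/\mu^2$. For fixed $K$ and large $n$, Theorem 3.2(ii) shows that the order $\ln(1/\mu)$ is optimal as $\mu\to0$. By Theorem 3.2(iii), every convergent choice of $Q$ commuting with $A^TA$, including both families in [5], needs at least a constant times $\mu^{-2}$ steps to halve the worst-case error.

**Remark 3.9:** These results describe what the choice of $Q$ can achieve, and do not by themselves give a faster solver. The construction uses the right singular vectors of $A$. Moreover, (7) shows that rapid termination forces some intermediate power $G^j$ to have norm at least $\kappa/(4k\kappa_1\kappa_2)$. We do not analyze rounding errors.

## IV. Examples

The following examples are analytic and involve no floating-point experiments.

**Example 4.1:** (An explicit regularization matrix) Let $A=\frac12(I+Z)$, where $Z$ is the upper shift matrix. This is a two-pixel motion blur. Take $\mu\le0.1$ and $\alpha=\mu^2$, use the standard basis, and colour the indices alternately. The pivots are

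$$p_1=\tfrac14+\mu^2,\qquad p_{j+1}=\tfrac12+\mu^2-\frac1{16p_j},$$

so $\frac14\le p_j\le0.51$. Both $R$ and $F$ are block diagonal, with blocks

$$\begin{pmatrix}p_j&1/4\\1/4&c+1/(16p_j)\end{pmatrix}$$

and possibly scalar end blocks $c$ or $p_n$. Each $2\times2$ block has determinant at least $\frac14$ and trace at most $1.66$. All eigenvalues therefore lie in $[0.15,1.66]$.

Thus $Q=R-2\mu^2I$ is admissible and $\kappa_1,\kappa_2<12$, although $\kappa\to1+\mu^{-2}$ as $n\to\infty$. This choice needs no singular vectors and terminates within $n$ steps. The change of basis in Theorem 3.7 reduces the count to $2+\ln(1/\mu)$ for large $n$, with a larger constant $K$.

**Example 4.2:** (Image restoration) Let $h$ be a finitely supported nonnegative point spread function, with sum one and at least two nonzero entries. Defocus and motion blurs are of this kind. Under periodic boundary conditions on square images, the singular values are samples of the modulus of the symbol $\hat h$ on a uniform grid. Hence $\lambda$ is the distribution of $|\hat h|$ on the torus.

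This is not a point mass, because $|\hat h(0)|=1$ while the mean of $|\hat h|^2$ is $\sum h_{ij}^2<1$. Jensen's formula, applied in each variable, shows that $\ln|\hat h|$ is integrable for every nonzero trigonometric polynomial. So Theorem 3.7(iii) holds. Zero boundary conditions keep $\|A\|\le1$ and change $A$ by a matrix of rank $O(\sqrt n)$, so they give the same $\lambda$. If $\hat h$ has a zero, as it does for uniform horizontal motion blur, Remark 3.8 applies as well.

**Example 4.3:** (Fredholm equations) Let $A_n$ be Galerkin matrices of a square integrable kernel in orthonormal bases, with $\|A_n\|\le1$ and $\|A_n\|\to1$. Their Frobenius norms are bounded, and

$$\ln\mu^2\le\frac1n\ln\det N\le\ln\mu^2+\frac{\|A_n\|_{\mathrm{Fro}}^2}{n\mu^2}.$$

Hence $\bar\kappa\to1+\mu^{-2}$. By Theorem 3.2(i), for large $n$ every admissible pair satisfies $\rho(\Psi)\ge1-2\kappa_1\kappa_2\mu^2$. Thus the two kinds of problem tested in [5], first-kind integral equations and finite blurs, behave in opposite ways.

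## V. Conclusion

The terminating SRHSS iterations are exactly the admissible ones obtained by colouring the columns of a Cholesky factor in an orthonormal basis. For $\|A\|=1$, termination requires $\kappa_1\kappa_2\ge\bar\kappa$, and it is always possible with inner condition numbers $O(\bar\kappa^8\ln^2(2\kappa))$. The squared logarithm is sharp, but we have not determined the best power of $\bar\kappa$. For sequences whose limiting singular value distribution is not a point mass, Szegő's condition decides whether bounded inner condition numbers are compatible with termination at all sufficiently large sizes. When it holds, $2+\ln(1/\mu)$ steps suffice. It remains open whether such a $Q$ can be found for general blurs without spectral information.
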